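# Robust Linear Dimensionality Reduction under Convex Uncertainty in Means and Covariances: An Approximate Minimax Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study linear dimensionality reduction for testing between two Gaussian distributions in ℝⁿ whose means and covariances are only known to lie in a compact convex set. The criterion is the worst-case Kullback-Leibler (KL) distance after projection. Every fixed map can fail completely in this setting, so we draw the map at random, independently of the data. We compare the best random map with p outputs against a map with r outputs chosen with knowledge of the parameters. The largest possible ratio of their worst-case KL distances is min{r, n/p}, up to absolute constants when rp ≤ n and up to two logarithmic factors in general. In particular, some random map with p outputs retains a fraction p/n of the worst-case KL distance of the full data, up to these logarithms and regardless of conditioning. This part is an existence result. The ratio O(r) is attained by a single random output computed by convex optimization. When the two hypotheses have separate uncertainty sets and rp ≤ n, we also find the order of the worst-case number of samples needed without feedback.**

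## I. Introduction

A detector that cannot process a high dimensional vector $x$ may work with a few linear combinations $E^\top x$. When the distributions of $x$ are estimated from training data, the map $E$ should perform well for all parameters in an uncertainty set. This paper asks how much this requirement costs, compared with knowing the parameters.

For Fisher's criterion it costs nothing. Kim, Magnani and Boyd [3] prove a minimax theorem for convex uncertainty in both means and covariances. However, Fisher's criterion does not detect a difference between the covariances.

The Kullback-Leibler (KL) distance does detect it, and it has been used to design maps for known parameters [4]. Bajović, Sinopoli and Xavier [1] formulate robust linear dimensionality reduction (RLDR) as the maximization of the worst-case KL distance over uncertain means and covariances. They solve it for one output, known covariances and ellipsoidal sets of means. Their later work [2] also keeps the covariances known.

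Without dimensionality reduction, near optimal tests are available for convex sets of Gaussian means [5]. The quadratic detectors of [6] allow uncertain covariances, but come without a general guarantee of near optimality. Reference [7] treats an uncertain covariance against a known null distribution. We are not aware of an earlier counterpart of the theorem of [3] for the KL distance when both covariances range over an arbitrary compact convex set.

**Contributions.** We prove such a counterpart for maps drawn at random, independently of the data. Let $V_p$ be the best worst-case KL distance of a random map with $p$ outputs. Let $D_r$ be the worst-case KL distance when a map with $r$ outputs is chosen after the parameters are revealed.

1) We show that $V_1\ge D_r/(360r)$. The random map is obtained by convex optimization.

2) We show that $V_p$ is at least $(p/n)D_n$, up to a constant and two logarithmic factors. This is the main step. The fraction $p/n$ cannot be improved even for known parameters, and without convexity no positive fraction can be guaranteed.

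3) We construct sets on which $D_r/V_p$ is at least of order $\min\{r,n/p\}$.

For $r=p$, the worst-case cost of robustness therefore grows like $p$ until $p=\sqrt n$. It then falls like $n/p$, up to logarithms. We do not know whether these logarithms are necessary, and we do not give an efficient algorithm for item 2.

Several ingredients come from other work. Randomized designs with a max-min KL criterion go back to Chernoff [8]. The rounding in section IV follows [9]. Our estimate of the mean of a regularized random projection is a nonasymptotic relative of the formulas in [10], [11]. Lemma 7 combines a reweighting in the spirit of [12] with the exchangeability argument for leverage scores in [13]. The duplicated block in section VI is suggested by an example of Stein on invariant tests [14].

**Paper organization.** Section II reviews the case of known distributions. Section III formulates the problem and states the main theorem. Sections IV and V treat one output and several outputs. Section VI proves the lower bound on the ratio. Section VII discusses sensor selection, and section VIII concludes. Three lemmas are proved in the appendix.

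## II. Linear dimensionality reduction: known distributions

Under hypothesis $H_i$, $i=0,1$, the samples are independent with distribution $\mathcal N(m_i,S_i)$ on $\mathbb R^n$, where $S_i\succ0$. We write
$$\theta=(m_0,m_1,S_0,S_1),\qquad m=m_1-m_0,\qquad \Delta=S_1-S_0 .$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For $E\in\mathbb R^{n\times p}$ of rank $p$, let $f(E;\theta)$ be the KL distance $D_{\rm KL}(P_1\|P_0)$, where $P_i$ is the law of $E^\top x$ under $H_i$. Put
$$\varphi(\lambda)=\lambda-1-\log\lambda,\qquad M(S,m)=m^\top S^{-1}m .$$
If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $(E^\top S_0E)^{-1}E^\top S_1E$, then
$$2f(E;\theta)=\sum_{i=1}^p\varphi(\lambda_i)+M(E^\top S_0E,E^\top m).\tag{1}$$
We will use the elementary bounds
$$\frac{(\lambda-1)^2}{2\max\{\lambda,1\}}\le\varphi(\lambda)\le\frac{(\lambda-1)^2}{\lambda},\qquad \varphi(1+t)\le \frac{t^2}2\quad(t\ge0).\tag{2}$$

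The function $f$ depends only on the range of $E$, and it does not decrease when the range is enlarged. We may therefore take $E$ in the compact set $\mathrm{St}(n,p)$ of matrices with orthonormal columns. We also write $f(\mathcal V;\theta)$ for a subspace $\mathcal V$.

Choose a basis $e_1,\dots,e_p$ of the range of $E$ that diagonalizes both projected covariances. Then
$$f(E;\theta)=\sum_{i=1}^p f(e_i;\theta).\tag{3}$$
Taking $E=I_n$ shows that, for known $\theta$, the best $p$ outputs retain at least a fraction $p/n$ of the KL distance. Equality holds for $m=0$ and $S_1=2S_0$.

## III. Linear dimensionality reduction: uncertain distributions

From now on $\theta\in\mathcal U$, where $\mathcal U$ is a nonempty compact convex set of parameters with positive definite covariances.

**Random maps.** The RLDR problem of [1] is $\max_E\min_\theta f(E;\theta)$. Its value can be zero for every $p<n$, even when the hypotheses are well separated. For example, take $m=0$, $S_0=I$ and $S_1=I+nK$, where $K\succeq0$ and $\operatorname{tr}K=1$. Each $S_1$ has an eigenvalue of at least 2. Yet $f(E;\theta)=0$ when $K=zz^\top$ and $E^\top z=0$.

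We therefore draw a map for each sample from a probability measure $\mu$ on $\mathrm{St}(n,p)$, and reveal it to the detector. For fixed $\theta$, Stein's lemma [15] applied to the pairs $(E,E^\top x)$ gives the false alarm exponent $\int f\,d\mu$. Define
$$V_p=\max_\mu\min_{\theta\in\mathcal U}\int f(E;\theta)\,\mu(dE),\qquad D_r=\min_{\theta\in\mathcal U}\ \max_{E\in\mathrm{St}(n,r)}f(E;\theta).$$
Both sequences are nondecreasing, and $V_p\le D_p$. The number $D_n$ is the worst-case KL distance of the full data. By (3),
$$D_r\le rD_1.\tag{4}$$

We use Sion's theorem [16] in the following form: max and min commute for a continuous concave-convex function on a product of compact convex sets. Applied to probability measures, together with the uniform continuity of $f$, it gives
$$V_p=\inf_\nu\ \max_{E\in\mathrm{St}(n,p)}\int f(E;\theta)\,\nu(d\theta),\tag{5}$$
where $\nu$ ranges over finitely supported probability measures on $\mathcal U$.

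*Theorem 1:* Let $1\le p,r\le n$.

(a) For every compact convex $\mathcal U$,
$$D_r\le C\min\Big\{r,\ \frac np\,\log\frac{2n}{p}\,\log\big(2+\min\{D_r,n\}\big)\Big\}\,V_p .$$

(b) There is a compact convex $\mathcal U$ for which $D_r>0$ and
$$D_r\ge c\min\{r,n/p\}\,V_p .$$

Part (a) follows from (4) and Theorems 3 and 5. Part (b) follows from Theorem 9 when $n\ge3$. For $n\le2$, any single pair of distinct distributions will do.

**The role of the null covariance.** If $S_0$ is constant on $\mathcal U$, then $f$ is convex in $\theta$, and Sion's theorem gives $V_p=D_p$. In general $f$ is not convex in $\theta$, and part (b) shows that this equality can fail by a factor of order $\sqrt n$.

**The role of convexity.** Consider the nonconvex family with $m=0$ and
$$S_i=I-zz^\top+(1+i)\zeta zz^\top,\qquad \|z\|=1 .$$
Here $D_1=\varphi(2)/2$ for every $\zeta>0$. Let $p<n$ and let $z$ be uniform on the sphere. Almost surely $z$ lies outside the range of $E$, so $\mathbb Ef(E;\theta)\to0$ as $\zeta\to0$, by bounded convergence. This expectation does not depend on $E$. Hence $V_p\to0$, and part (a) fails without convexity.

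## IV. RLDR: the case $p=1$

Both constructions in this section use a separating certificate.

*Lemma 2:* Let $\mathcal M(\theta)$ be a symmetric block diagonal matrix that is affine in $\theta$. Suppose it is not positive semidefinite for any $\theta\in\mathcal U$. Then there is $Z\succeq0$, with the same block structure and $\operatorname{tr}Z=1$, such that $\operatorname{tr}Z\mathcal M(\theta)<0$ on $\mathcal U$.

*Proof:* By Sion's theorem and compactness,
$$\min_Z\max_\theta\operatorname{tr}Z\mathcal M(\theta)=\max_\theta\lambda_{\min}(\mathcal M(\theta))<0.\qquad∎$$

Finding $Z$ is a convex problem. In both applications we write
$$Z=\operatorname{diag}\left(X_1,\ X_2,\ \begin{bmatrix}X_3&-h\\-h^\top&\gamma\end{bmatrix}\right),\qquad\text{so that}\quad hh^\top\preceq\gamma X_3 .\tag{6}$$

### A. The worst-case KL distance

For $d>0$, let $\alpha<1<\beta$ be the two roots of $\varphi(\lambda)=2d$, and put
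$$\mathcal M_d(\theta)=\operatorname{diag}\left(\beta S_0-S_1,\ S_1-\alpha S_0,\ \begin{bmatrix}S_0&m\\m^\top&2d\end{bmatrix}\right).$$
Let $d^\star$ be the infimum of those $d$ for which $\mathcal M_d(\theta)\succeq0$ has a solution in $\mathcal U$. It can be located by bisection, with one convex feasibility problem per step.

**Algorithm 1** Random map with one output

1. Choose $0<d<d^\star$ and compute the certificate (6) for $\mathcal M_d$.
2. For each sample, pick one of $e\sim\mathcal N(0,X_1)$, $e\sim\mathcal N(0,X_2)$ and $e=h$, each with probability $1/3$.
3. Use the map $e/\|e\|$, or any fixed unit vector if $e=0$.

*Theorem 3:* Algorithm 1 satisfies $\mathbb Ef(e;\theta)\ge d/180$ for all $\theta\in\mathcal U$. Moreover $d^\star\ge D_1/2$, and hence $V_1\ge D_1/360$.

*Proof:* If $\mathcal M_d(\theta)\succeq0$, then (1) gives $f(e;\theta)\le2d$ for every $e$. Thus $d^\star\ge D_1/2$.

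Now let $d<d^\star$ and fix $\theta$. By Lemma 2, at least one of the numbers
$$\operatorname{tr}X_1(S_1-\beta S_0),\qquad \operatorname{tr}X_2(\alpha S_0-S_1),\qquad 2h^\top m-\operatorname{tr}X_3S_0-2d\gamma$$
is positive. If it is the third, then
$$h^\top m>\sqrt{2d\gamma\operatorname{tr}X_3S_0}\ge\sqrt{2d\,h^\top S_0h},$$
so $f(h;\theta)\ge d$.

Suppose it is the first. For $e\sim\mathcal N(0,X_1)$, the form $e^\top(S_1-\beta S_0)e$ has positive mean. Its centered version is $Y=\sum a_i(g_i^2-1)$, with independent standard normal $g_i$. Writing $\sigma^2=\mathbb EY^2=2\sum a_i^2$, we have
$$\mathbb EY^4=48\sum a_i^4+3\sigma^4\le15\sigma^4 .$$
If $\sigma>0$, Hölder's inequality gives $\mathbb EY^+=\frac12\mathbb E|Y|\ge\sigma/(2\sqrt{15})$. Cauchy-Schwarz then gives $\mathbb P(Y\ge0)\ge1/60$, which also holds if $\sigma=0$. When $Y\ge0$, the variance ratio along $e$ exceeds $\beta$, so $f(e;\theta)\ge d$. The second case is the same, with a ratio below $\alpha$.

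The algorithm picks the relevant branch with probability $1/3$, which gives $d/180$. Let $d\uparrow d^\star$ to finish. ∎

### B. A test with finitely many samples

Call $\mathcal U$ a *product set* if $(m_0,S_0)$ and $(m_1,S_1)$ range independently over two compact convex sets.

*Theorem 4:* Let $\mathcal U$ be a product set and let $0<D\le\min\{D_1,1\}$. There is a test that uses $C/D$ samples and has both error probabilities at most $1/4$ on all of $\mathcal U$. It observes one linear function of each sample, chosen independently of the data.

*Proof:* Put $\varepsilon=\sqrt D/4$ and $\Sigma=S_0+S_1$, and consider
$$\mathcal M(\theta)=\operatorname{diag}\left(\varepsilon\Sigma-\Delta,\ \varepsilon\Sigma+\Delta,\ \begin{bmatrix}\varepsilon\Sigma&m\\m^\top&\varepsilon\end{bmatrix}\right).$$
If $\mathcal M(\theta)\succeq0$, then (1) and (2) give, for every $e$,
$$2f(e;\theta)\le\frac{4\varepsilon^2}{1-\varepsilon^2}+\frac{2\varepsilon^2}{1-\varepsilon}<2D .$$
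This is impossible on $\mathcal U$, so Lemma 2 applies. With the certificate (6), define
$$t(b,S)=\operatorname{tr}(X_1-X_2)S+2h^\top b,\qquad a(S)=\operatorname{tr}(X_1+X_2+X_3)S+\gamma/2>0 .$$
The certificate says that
$$t(m_1,S_1)-\varepsilon a(S_1)>t(m_0,S_0)+\varepsilon a(S_0).$$
Since $\mathcal U$ is a product set, one threshold $\tau$ lies between the two sides for all parameters.

Take five samples from the true distribution $\mathcal N(b,S)$ and independent $e_i\sim\mathcal N(0,X_i)$. The statistic
$$\tfrac12\big(e_1^\top(x_1-x_2)\big)^2-\tfrac12\big(e_2^\top(x_3-x_4)\big)^2+2h^\top x_5$$
has mean $t(b,S)$. Its variance is at most
$$9(\operatorname{tr}X_1S)^2+9(\operatorname{tr}X_2S)^2+4\gamma\operatorname{tr}X_3S\le11\,a(S)^2 .$$
Average $\lceil44/\varepsilon^2\rceil$ independent copies and compare the result with $\tau$. Chebyshev's inequality bounds each error probability by $1/4$. ∎

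## V. RLDR: the case $p>1$

*Theorem 5:* For every compact convex $\mathcal U$ and every $0<D\le D_n$,
$$V_p\ \ge\ \frac{c\,p\,D}{n\,\log(2n/p)\,\log(2+\min\{D,n\})}.$$

We argue through (5). Suppose that a distribution $\nu$ on $\mathcal U$ makes every map with $p$ outputs uninformative on average. We sample about $(n/p)\log(2n/p)$ parameters from $\nu$ and form a convex combination of them, which again lies in $\mathcal U$. We then bound its full KL distance by a sum of projected KL distances, one for each sampled parameter. Each projection is built from the *other* parameters, so its expected contribution is small.

### A. Three lemmas

For $A,S\succ0$ and symmetric $\Gamma$, define
$$Q(A,\Gamma)=\|A^{-1/2}\Gamma A^{-1/2}\|_F^2,\qquad \ell(S,A)=\operatorname{tr}S(A+S)^{-1}.$$
We call $\ell(S,A)$ the leverage of $S$ relative to $A$. It decreases when $A$ increases in the semidefinite order. For a subspace $\mathcal V$ with basis matrix $E$, put
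$$Q_{\mathcal V}(S,\Delta)=Q(E^\top SE,E^\top\Delta E),\qquad M_{\mathcal V}(S,m)=M(E^\top SE,E^\top m).$$

Fix an integer $q$ with $8\le q\le n/4$. Let $G_1,G_2,G_3$ be independent $n\times q$ matrices with independent standard normal entries. Define the random subspace
$$\mathcal V(A,\Gamma)=\operatorname{range}\big[\,A^{-1/2}G_1,\ \ A^{-1/2}G_2,\ \ A^{-1/2}G_3,\ \ A^{-1}\Gamma A^{-1/2}G_3\,\big].$$
Its dimension is at most $4q$. The first lemma says that this subspace detects any increase of $Q$ caused by adding a term of small leverage, although it does not depend on that term.

*Lemma 6:* Suppose $\ell(S,A)\le q/8$, and let $\mathcal V=\mathcal V(A,\Gamma)$. For every symmetric $\Delta$ and every vector $m$,
$$Q(A+S,\Gamma+\Delta)\le Q(A,\Gamma)+89\,\mathbb E\,Q_{\mathcal V}(S,\Delta),\tag{7}$$
$$M(A+S,m)\le3\,\mathbb E\,M_{\mathcal V}(S,m).\tag{8}$$

*Proof:* See the appendix. ∎

The second lemma provides weights that make all leverages small. Write $\mathbf S(\theta)=\operatorname{diag}(S_0,S_1)$.

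*Lemma 7:* Let $\nu$ be a finitely supported probability measure on $\mathcal U$. There are a positive function $w$ on its support and an integer $J\le C(n/q)\log(2n/q)$ with the following property. Draw $\theta_1,\dots,\theta_{2J}$ independently from $\nu$, and split them into the first and last $J$. Let $\boldsymbol\Lambda_j$ be the sum of $w(\theta_i)\mathbf S(\theta_i)$ over the half that does not contain $j$. Then, with probability at least $1/2$,
$$\ell\big(w(\theta_j)\mathbf S(\theta_j),\boldsymbol\Lambda_j\big)\le q/8\qquad\text{for all }j.\tag{9}$$

*Proof:* See the appendix. ∎

The third lemma reduces the KL distance to a few quantities of the form $Q$.

*Lemma 8:* For $D>0$ there are a set $\mathcal T\subset(0,\infty)$ with $|\mathcal T|\le C\log(2+\min\{D,n\})$ and functions
$$\psi_u(\lambda)=c_u\Big(\frac{\lambda-1}{\lambda+u}\Big)^2,\qquad c_u>0,\quad u\in\mathcal T,$$
such that $\psi_u\le24\varphi$ for each $u$, and
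$$\sum_{u\in\mathcal T}\psi_u(\lambda)\ge c\min\{\varphi(\lambda),D\}\qquad\text{whenever }\varphi(\lambda)\ge\frac D{2n}.$$

*Proof:* See the appendix. ∎

### B. Proof of Theorem 5

For $p<32$, Theorem 3 and (4) give $V_p\ge D_n/(360n)$, which suffices. Let $p\ge32$ and $q=\lfloor p/4\rfloor$. Fix a finitely supported $\nu$ and put
$$\eta=\max_{E\in\mathrm{St}(n,p)}\int f(E;\theta)\,\nu(d\theta).$$
If a random subspace $\mathcal V$ has dimension at most $p$ and is independent of $\theta\sim\nu$, then
$$\mathbb Ef(\mathcal V;\theta)\le\eta.\tag{10}$$

Draw $\theta_1,\dots,\theta_{2J}$ as in Lemma 7. Put $w_j=w(\theta_j)$, and let $\mathcal E$ be the event (9). A superscript $j$ marks the quantities that belong to $\theta_j$. By convexity,
$$\bar\theta=\frac{\sum_jw_j\theta_j}{\sum_jw_j}\in\mathcal U .$$
Let $\bar\lambda_i$ be the eigenvalues of $\bar S_0^{-1}\bar S_1$, and let $\bar M=M(\bar S_0,\bar m)$. Since $D\le D_n$, we have $\sum_i\varphi(\bar\lambda_i)+\bar M\ge2D$. The eigenvalues with $\varphi(\bar\lambda_i)<D/(2n)$ contribute at most $D/2$ to this sum. Lemma 8 therefore gives
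$$cD\le\sum_{u\in\mathcal T}\sum_{i=1}^n\psi_u(\bar\lambda_i)+\bar M.\tag{11}$$

**The covariance terms.** Fix $u\in\mathcal T$ and put $B^j=uS_0^j+S_1^j$. For $0\le j\le J$, define
$$A_j=\sum_{i>J}w_iB^i+\sum_{i\le j}w_iB^i,\qquad\Gamma_j=\sum_{i\le j}w_i\Delta^i .$$
Leverage is unchanged when both arguments are multiplied by the same positive number. It also satisfies
$$\ell(S+S',A+A')\le\ell(S,A)+\ell(S',A').$$
Hence (9) implies $\ell(w_jB^j,A_{j-1})\le q/8$ for $1\le j\le J$.

Let $\mathcal V_j=\mathcal V(A_{j-1},\Gamma_{j-1})$, and let $\mathbb E_G$ denote expectation over the Gaussian matrices only. Since $\Gamma_0=0$, repeated use of (7) gives, on $\mathcal E$,
$$Q(A_J,\Gamma_J)\le89\sum_{j=1}^J\mathbb E_G\,Q_{\mathcal V_j}(B^j,\Delta^j).$$
The weights have disappeared from the right side because $Q_{\mathcal V}(wB,w\Delta)=Q_{\mathcal V}(B,\Delta)$.

If $\lambda_i$ are the eigenvalues in (1) for $\mathcal V_j$ and $\theta_j$, then
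$$c_uQ_{\mathcal V_j}(B^j,\Delta^j)=\sum_i\psi_u(\lambda_i)\le48f(\mathcal V_j;\theta_j).$$
The subspace $\mathcal V_j$ is independent of $\theta_j$. We may drop the indicator of $\mathcal E$ from these nonnegative terms and apply (10), obtaining
$$\mathbb E\big[1_{\mathcal E}\,c_uQ(A_J,\Gamma_J)\big]\le CJ\eta .$$

The matrix $A_J$ is a sum over all $2J$ indices. Exchanging the halves therefore gives the same bound with $\Gamma'=\sum_{i>J}w_i\Delta^i$ in place of $\Gamma_J$. Moreover,
$$\sum_i\psi_u(\bar\lambda_i)=c_uQ(A_J,\Gamma_J+\Gamma')\le2c_uQ(A_J,\Gamma_J)+2c_uQ(A_J,\Gamma').$$
We conclude that
$$\mathbb E\Big[1_{\mathcal E}\sum_i\psi_u(\bar\lambda_i)\Big]\le CJ\eta.\tag{12}$$

**The mean term.** Let $\Lambda_j$ be the first diagonal block of $\boldsymbol\Lambda_j$, and put $\Sigma_0=\sum_iw_iS_0^i$. Then $\Sigma_0\succeq\Lambda_j+w_jS_0^j$. By Jensen's inequality,
$$\bar M\le\sum_jw_jM(\Sigma_0,m^j)\le\sum_jM\big(\Lambda_j+w_jS_0^j,\ \sqrt{w_j}\,m^j\big).$$
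Let $\mathcal W_j=\mathcal V(\Lambda_j,0)$, which is independent of $\theta_j$. On $\mathcal E$, inequality (8) bounds the $j$th term by
$$3\,\mathbb E_GM_{\mathcal W_j}(S_0^j,m^j)\le6\,\mathbb E_Gf(\mathcal W_j;\theta_j).$$
By (10),
$$\mathbb E[1_{\mathcal E}\bar M]\le12J\eta.\tag{13}$$

Multiply (11) by $1_{\mathcal E}$ and take expectations. Since $\mathbb P(\mathcal E)\ge1/2$, (12) and (13) give $D\le C|\mathcal T|J\eta$. Insert the bounds on $|\mathcal T|$ and $J$, and take the infimum over $\nu$ in (5). ∎

## VI. RLDR: tightness of the bounds

*Theorem 9:* Let $n\ge3$, $k=\lfloor n/3\rfloor$ and $t=\min\{r,k,\lfloor n/p\rfloor\}$. For every $0<\delta\le1$ there is a product set with zero means such that
$$D_r\ge\frac{t\delta^2}{216},\qquad V_p\le19\delta^2 .$$

Since $t\ge\frac15\min\{r,n/p\}$, this proves Theorem 1(b).

*Proof:* Put $\zeta=1/(2k)$. Let $K$ and $K'$ range independently over the $k\times k$ positive semidefinite matrices of trace one. Define
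$$S_0=\operatorname{diag}\big(K+\zeta I,\ \ K+\zeta I,\ \ I_k,\ \ I_{n-3k}\big),$$
$$S_1=\operatorname{diag}\big(K'+\zeta I,\ \ (1+\delta)K'+\zeta I,\ \ I_k+\delta tK',\ \ I_{n-3k}\big).$$
The first two blocks separate the hypotheses when $K'$ has many significant eigenvalues. The third separates them when it has few.

**Lower bound on $D_r$.** Let $\kappa_1\ge\dots\ge\kappa_k$ be the eigenvalues of $K'$. Let $F$ be spanned by eigenvectors of the $t$ largest.

Suppose $\kappa_t\ge\zeta$. Consider the projection onto $F$ in the first block, and the projection onto $F$ in the second. Under $H_0$ they have the same covariance. Under $H_1$ the log-determinants of their covariances differ by at least $t\log(1+\delta/2)\ge t\delta/3$. For one of these two maps, therefore, $|\sum_i\log\lambda_i|\ge t\delta/6$. The function $y\mapsto\varphi(e^y)$ is convex, vanishes at $0$, and is at least $y^2/3$ on $[-1,1]$. Jensen's inequality gives $f\ge t\delta^2/216$.

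Suppose instead $\kappa_t<\zeta$. Then $\kappa_1+\dots+\kappa_t\ge1/2$. Projecting the third block onto $F$ gives
$$f=\frac12\sum_{i\le t}\varphi(1+\delta t\kappa_i)\ge\frac t2\,\varphi(1+\delta/2)\ge\frac{t\delta^2}{24}.$$

**Upper bound on $V_p$.** Take $K=K'=zz^\top$, with $z$ uniform on the unit sphere of $\mathbb R^k$. Fix $E\in\mathrm{St}(n,p)$, and let $P$ be the orthogonal projector onto the range of its third block of rows.

The output $E^\top x$ is a function of the first, second and fourth blocks of $x$, together with $P$ applied to the third block. Data processing and (2) give
$$f(E;\theta)\le\frac{\delta^2}4+\frac{\delta^2t^2}4\|Pz\|^4 .$$
If $\rho\le p$ is the rank of $P$, then
$$\mathbb E\|Pz\|^4=\frac{\rho(\rho+2)}{k(k+2)}\le\frac{3p^2}{k^2}.$$
Since $tp\le n\le5k$, we obtain $\mathbb Ef(E;\theta)\le19\delta^2$ for every $E$. Averaging over any $\mu$ gives $V_p\le19\delta^2$. ∎

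*Corollary 10:* Let $rp\le n$ and $0<D\le1$. Consider tests that use $p$ outputs per sample, choose their maps independently of the data, and have both error probabilities at most $1/4$. In the worst case over product sets with $D_r\ge D$, the number of samples needed lies between $cr/D$ and $Cr/D$.

*Proof:* The upper bound follows from (4) and Theorem 4.

Suppose such a test uses the maps $E_1,\dots,E_N$. Data processing gives $\sum_j\mathbb Ef(E_j;\theta)\ge\frac12\log3$ for every $\theta$. Averaging the laws of the $E_j$ shows that $NV_p\ge\frac12\log3$.

If $t\ge216$, apply Theorem 9 with $\delta^2=216D/t$. Otherwise $r$ is bounded by an absolute constant, and a single pair with $S_0=S_1=I$ and $\|m\|^2=2D$ suffices. ∎

## VII. Application: robust sensor selection

In sensor selection, the columns of $E$ must be canonical basis vectors. Let $V_p^{\rm sel}$ and $D_r^{\rm sel}$ denote the quantities of section III under this restriction.

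By Theorem 3, one random linear combination of the readings achieves at least $D_1^{\rm sel}/360$. The next result shows that polling individual sensors may require a constant fraction of the network to do the same.

*Proposition 11:* For every $\mathcal U$, $V_p^{\rm sel}\ge(p/n)D_1^{\rm sel}$. There is a product set with $D_1^{\rm sel}>0$ and $V_p^{\rm sel}\le4(p/n)D_1^{\rm sel}$.

*Proof:* A uniformly random set of $p$ sensors contains the best sensor with probability $p/n$. This proves the first claim.

For the second, take zero means and $S_i=I+(1+i)n\operatorname{diag}(v_i)$, where $v_0$ and $v_1$ range over the probability simplex. The traces are $2n$ and $3n$, so some sensor has variance ratio at least $3/2$. Hence $D_1^{\rm sel}\ge\varphi(3/2)/2$.

Now let $v_0=v_1$ be a uniformly random vertex of the simplex. Every selection has expected KL distance at most $(p/n)\varphi(2)/2$, and $\varphi(2)<4\varphi(3/2)$. ∎

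Thus, for random maps and uncertain covariances, the relaxation from selection matrices to Stiefel matrices used in [1] can overestimate the optimal value by a factor of order $n/p$.

## VIII. Conclusion

We considered RLDR with random maps and arbitrary compact convex uncertainty in the means and covariances. The worst-case loss of $p$ outputs, relative to $r$ outputs chosen with knowledge of the parameters, is of order $\min\{r,n/p\}$. This holds up to constants when $rp\le n$, where convex optimization gives a map with the optimal worst-case order of loss. In the remaining range it holds up to two logarithmic factors. Removing those factors, and deciding whether the maps of Theorem 5 can be computed efficiently, remain open.

## Appendix

**Proof of Lemma 6.** After a change of coordinates, we may assume that $A=I$ and $S=\operatorname{diag}(s_1,\dots,s_n)$. Then $\mathcal V$ is spanned by the columns of $G_1$, $G_2$, $G_3$ and $\Gamma G_3$. Put
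$$T=(I+S)^{-1},\qquad R=I-T,\qquad\bar Q=\mathbb E\,Q_{\mathcal V}(S,\Delta).$$
The hypothesis reads $\operatorname{tr}R\le q/8$.

*Step 1: a regularized projection.* For a standard Gaussian $n\times q$ matrix $G$, let
$$\Pi=G(G^\top SG+qI)^{-1}G^\top .$$
Note that $\Pi S\Pi\preceq\Pi$. We claim that
$$P:=\mathbb E\Pi=\operatorname{diag}\Big(\frac1{s_i+\sigma_i}\Big)\quad\text{with }1\le\sigma_i\le3.\tag{14}$$

Changing the signs of rows of $G$ shows that $P$ is diagonal. Let $g_i^\top$ be the rows of $G$, and put
$$B_i=qI+\sum_{k\ne i}s_kg_kg_k^\top,\qquad a_i=g_i^\top B_i^{-1}g_i .$$
The Sherman-Morrison formula gives $\Pi_{ii}=a_i/(1+s_ia_i)$. This is concave and increasing in $a_i$, and $\mathbb Ea_i\le1$. Hence $P_{ii}\le1/(s_i+1)$.

For the other direction, at most $q/4$ of the $s_k$ exceed 1, and the remaining ones sum to at most $q/4$. Let $y$ be the projection of $g_i$ onto the orthogonal complement of $\{g_k:k\ne i,\ s_k>1\}$, and put $v=y/\|y\|$. Then $\|y\|^2$ is chi-squared with $d\ge3q/4$ degrees of freedom. By Cauchy-Schwarz,
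$$\frac1{a_i}\le\frac{v^\top B_iv}{(v^\top g_i)^2}=\frac{q+\sum_{k\ne i,\,s_k\le1}s_k(g_k^\top v)^2}{\|y\|^2}.$$
The rows in the last sum are independent of $y$. Since $q\ge8$,
$$\mathbb E[1/a_i]\le\frac{5q/4}{d-2}\le3 .$$
Jensen's inequality now gives $P_{ii}=\mathbb E(s_i+1/a_i)^{-1}\ge1/(s_i+3)$. This proves (14), and in particular $T/3\preceq P\preceq T$.

Let $\Pi_1$ and $\Pi_2$ be formed from $G_1$ and $G_2$. Then
$$M_{\mathcal V}(S,m)\ge m^\top G_1(G_1^\top SG_1)^{-1}G_1^\top m\ge m^\top\Pi_1m .$$
Taking expectations proves (8).

*Step 2: a duality inequality.* Let $H$ be a random matrix whose row and column spaces lie in $\mathcal V$. Choose a basis matrix $E$ of $\mathcal V$ with $E^\top SE=I$, and write $H=EYE^\top$. Then $\|Y\|_F=\|S^{1/2}HS^{1/2}\|_F$ and $\operatorname{tr}H\Delta=\operatorname{tr}YE^\top\Delta E$. By Cauchy-Schwarz,
$$\big(\operatorname{tr}\,\mathbb E[H]\Delta\big)^2\le\bar Q\ \mathbb E\|S^{1/2}HS^{1/2}\|_F^2.\tag{15}$$

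*Step 3: the quadratic term.* Take $H=\Pi_1X\Pi_2$ with $X=P^{-1}T\Delta TP^{-1}$. Then $\mathbb EH=T\Delta T$. Using independence, $\Pi S\Pi\preceq\Pi$ and $TP^{-1}T\preceq3T$, we get
$$\mathbb E\|S^{1/2}HS^{1/2}\|_F^2\le\operatorname{tr}PXPX\le9\operatorname{tr}T\Delta T\Delta .$$
By (15),
$$\operatorname{tr}T\Delta T\Delta\le9\bar Q.\tag{16}$$

*Step 4: the cross term.* For $i=1,2$, put $L_i=I-\Pi_iP^{-1}R$. Then $\mathbb EL_i=T$. By (14), $P^{-1}R=S+Z$, where $Z$ is diagonal and $0\preceq Z\preceq2R$. Thus $L_i=(I-\Pi_iS)-\Pi_iZ$. The two parts satisfy
$$\mathbb E(I-\Pi_iS)^\top S(I-\Pi_iS)\preceq S-SPS\preceq3R,$$
$$\mathbb E\,Z\Pi_iS\Pi_iZ\preceq ZPZ\preceq4R^2T\preceq R .$$
It follows that $\mathbb EL_i^\top SL_i\preceq8R$.

Let $W=G_3G_3^\top/q$ and take $H=L_1\Gamma WL_2^\top$. Its columns lie in the span of $\Gamma G_3$ and $G_1$. Its rows lie in the span of $G_3$ and $G_2$. Its mean is $T\Gamma T$. The Gaussian fourth moment formula gives
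$$\mathbb E\,WRW=\Big(1+\frac1q\Big)R+\frac{\operatorname{tr}R}q\,I\preceq\frac54I .$$
With $b=\operatorname{tr}R\Gamma^2$, independence gives
$$\mathbb E\|S^{1/2}HS^{1/2}\|_F^2\le64\,\mathbb E\operatorname{tr}R\Gamma WRW\Gamma\le80b .$$
By (15),
$$2\,|\operatorname{tr}T\Gamma T\Delta|\le2\sqrt{80b\bar Q}\le b+80\bar Q.\tag{17}$$

*Step 5: conclusion.* We have
$$Q(I+S,\Gamma+\Delta)=\operatorname{tr}T\Gamma T\Gamma+2\operatorname{tr}T\Gamma T\Delta+\operatorname{tr}T\Delta T\Delta .$$
The first term is at most $\operatorname{tr}T\Gamma^2=Q(I,\Gamma)-b$. Adding (16) and (17) cancels $b$ and proves (7).

**Proof of Lemma 7.** Let $k=\lceil32n/q\rceil$, and let $\vartheta_0,\dots,\vartheta_k$ be independent with law $\nu$. For a real function $y$ on the support of $\nu$, define
$$\Psi(y)=\mathbb E\log\det\sum_{i=0}^ke^{y(\vartheta_i)}\mathbf S(\vartheta_i)-2n\,\mathbb Ey(\vartheta_0).$$
Adding a constant to $y$ does not change $\Psi$. Choose $s>0$ with $\mathbf S\succeq sI$ on $\mathcal U$, and let $\nu_{\min}$ be the smallest atom of $\nu$. Then
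$$\Psi(y)-2n\log s\ \ge\ 2n\,\mathbb E\big[\max_iy(\vartheta_i)-y(\vartheta_0)\big]\ \ge\ 2n\,\nu_{\min}^2(\max y-\min y).$$
Hence $\Psi$ has a minimizer $y$. Put $w=e^y$. Setting the derivative with respect to $y(\theta)$ to zero and using exchangeability, we find
$$\mathbb E\,\ell\Big(w(\theta)\mathbf S(\theta),\ \sum_{i=1}^kw(\vartheta_i)\mathbf S(\vartheta_i)\Big)=\frac{2n}{k+1}\le\frac q{16}$$
for *every* $\theta$ in the support. By Markov's inequality, this leverage exceeds $q/8$ with probability at most $1/2$.

Let $g=\lceil3\log_2k\rceil$ and $J=kg$, and divide each half into $g$ groups of size $k$. If (9) fails for $j$, then by monotonicity the leverage of the $j$th term exceeds $q/8$ relative to each of the $g$ groups in the other half. Given $\theta_j$, these $g$ events are independent. The probability that (9) fails for some $j$ is therefore at most
$$2J\,2^{-g}\le2g/k^2\le1/2,$$
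because $k\ge128$.

**Proof of Lemma 8.** Include $u=1$ in $\mathcal T$, with $c_1=1$. By (2), $\psi_1\le2\varphi$. Also $\psi_1\ge c\min\{\varphi,1\}$, since the ratio of these two functions is continuous and positive, with positive limits at $0$, $1$ and $\infty$.

Next, for each power of two $a\ge1$ in $[D/(4n),D]$, include both roots $u$ of $\varphi(u)=a$, with
$$c_u=\frac{4u^2\varphi(u)}{(u-1)^2}.$$
This gives the stated bound on $|\mathcal T|$. We have $\psi_u(u)=a$, and $\psi_u$ increases as $\lambda$ moves away from 1.

Let $\varphi(\lambda)\ge D/(2n)$ and put $v=\min\{\varphi(\lambda),D\}$. If $v<1$, then $\psi_1(\lambda)\ge cv$. Otherwise some included level $a$ lies in $(v/2,v]$. Its root $u$ on the same side of 1 as $\lambda$ satisfies $\psi_u(\lambda)\ge a>v/2$.

It remains to prove $\psi_u\le24\varphi$ for these roots. Since $\varphi(u)\ge1$, either $u>3$ or $u<1/6$. If $u>3$, then $c_u\le9u$, and (2) gives
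$$\psi_u(\lambda)\le\frac{9(\lambda-1)^2}{\lambda+u}\le18\varphi(\lambda).$$
If $u<1/6$, then $c_u\le6u^2\varphi(u)\le6u^2\log(1/u)\le1$, and there are three cases.

- For $\lambda\le u$, we have $\psi_u(\lambda)\le6\varphi(u)\le6\varphi(\lambda)$.
- For $u\le\lambda\le1/2$, the function $x^2\log(1/x)$ increases on $(0,1/2]$, so $\psi_u(\lambda)\le6\log(1/\lambda)\le24\varphi(\lambda)$.
- For $\lambda\ge1/2$, inequality (2) gives $\psi_u(\lambda)\le(\lambda-1)^2/\lambda^2\le8\varphi(\lambda)$.
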